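\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\la}{\mathsf{a}}
\newcommand{\lb}{\mathsf{b}}
\newcommand{\lw}{\mathsf{t}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\title{Neural Fragility from Fewer Samples than Channels:\\ Exact Limits and a Threshold at Norm $1/\sqrt3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Surgery for drug-resistant epilepsy depends on finding where seizures begin. Neural fragility scores each of $n$ recording channels by the smallest change to one column, or one row, of a linear model $A$ that makes the model unstable. Li and Huynh bounded the computed score in terms of the error in $A$, and making that error small takes order $n$ samples. We determine how far any estimator can lower this requirement, for systems with $\|A\|\le\rho<1$ driven by standard white Gaussian noise. If $\rho\le1/\sqrt3$, column fragility can be estimated at a rate independent of $n$. If $\rho>1/\sqrt3$, consistent estimation needs $n^{1-o(1)}$ samples, and so does row fragility for every $\rho$. We classify every fixed real or complex target eigenvalue in the same way. We also identify the exact limit of the minimax error with $n^\alpha$ samples. It is a step function of $\alpha$ that can change only at $\alpha=\frac12,\frac23,\frac34,\dots$
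\end{abstract}

\section{Introduction}

When medication fails to control focal epilepsy, clinicians use intracranial EEG to decide which tissue to remove. Neural fragility was proposed to guide this decision \cite{SS,Li17} and has been evaluated on 91 patients \cite{Li21}. A linear system is fitted to a short window of the recording. A channel is called fragile if a small change in its connections would destabilize that system.

Li and Huynh \cite{LH} began the error analysis of this procedure. For $\|A\|<1$, they bound the fragility of an estimate $\hat A=A+E$ in terms of $\|E\|$ and the resolvent of $A$, treating rows and columns alike. They conclude that the score is meaningful once $A$ is well estimated. With $n$ channels, that premise costs order $n$ samples \cite{Sim}. Windows must be short for the dynamics to be stationary, and the fragility of a channel is a single number. It is therefore natural to ask whether the premise can be dropped.

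Known limits for dynamical systems concern other quantities. Tu, Boczar and Recht \cite{TBR} prove lower bounds for estimating an $\mathcal H_\infty$ norm from input--output experiments. Costa et al.\ \cite{Costa} use Fisher information to study the slowest eigenvalue when samples outnumber channels. The closest work is on regression with an unknown design covariance. Verzelen and Gassiat \cite{VG} prove impossibility results for the explained variance. Kong and Valiant \cite{KV} show, for well-conditioned designs, that error $\epsilon$ costs $n^{1-\Theta(1/\log(1/\epsilon))}$ samples in dimension $n$. Lu \cite{Lu} finds the minimax rate for one coefficient when dimension and sample size are proportional. In those problems the design covariance is a free symmetric matrix. Here the noise covariance is known, the state covariance is determined by $A$, and symmetric systems are always easy. A different source of hardness is needed.

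We construct one from directed paths whose contributions to products of autocovariances cancel. It applies to every version of fragility except those that reduce to the spectral density of the channel itself. For the distance to instability under column perturbations, the boundary is exactly $\rho=1/\sqrt3$. We then prove a total variation bound with the sharp exponent. It gives the limiting minimax error itself, where the results above give orders of magnitude. Our upper bounds adapt the polynomial method of \cite{KV}, and describing a minimax error by a modulus of continuity follows Donoho and Liu \cite{DL}.

\section{Preliminaries}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\sigma(A)$ for the spectrum and $\mathbb T$ for the unit circle. The relation $a_n\ll b_n$ means $a_n/b_n\to0$. Positive constants $c,C$ may change from line to line. They depend only on $\rho$, the target and the choice of row or column, while $C_m$ may also depend on $m$. The longer proofs are in the Appendix.

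\subsection{Neural Fragility of a Recorded System}

Fix $0<\rho<1$. We observe $x_1,\dots,x_T\in\R^n$ from the stationary process
\[
x_{t+1}=Ax_t+w_t,\qquad w_t\sim N(0,I_n)\ \text{independent},\qquad \|A\|\le\rho .
\]
The \emph{target} $\Z$ is either $\mathbb T$ or a single point $\{r\}$ with $r\in\mathbb C$ and $|r|>\rho$. A \emph{pair} $(A,u)$ consists of a real square matrix of any size with $\|A\|\le\rho$ and a real unit vector. Channel $k$ corresponds to $u=e_k$.

\begin{definition}[Neural fragility]
The row fragility of a pair is
\[
f(A,u)=\inf\{\|\Gamma\|:\ \Gamma\text{ a real vector},\ \sigma(A+u\Gamma^\top)\cap\Z\neq\emptyset\}.
\]
The column fragility uses $A+\Gamma u^\top$ instead. In either case we put $g=f^{-2}$, so that a large $g$ means a fragile channel.
\end{definition}

A single point is the target in \cite{LH}. The target $\mathbb T$ gives the smallest perturbation that destroys stability. Since $f$ can be infinite at a non-real point, we measure error in $g$:
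\[
\mathcal R(n,T)=\inf_{\hat g}\ \sup_{\|A\|\le\rho}\ \E\,|\hat g(x_1,\dots,x_T)-g(A,e_1)|.
\]
For real targets and for $\mathbb T$, $g$ lies between two positive constants, so errors in $f$ and $g$ are comparable.

The autocovariances of the process are
\begin{equation}\label{eq:K}
K_h=\E\,x_{t+h}x_t^\top=\sum_{i,j\ge0,\ i-j=h}A^i(A^\top)^j,\qquad \|K_h\|\le\frac{\rho^{|h|}}{1-\rho^2}.
\end{equation}
Its spectral density is $(I-e^{i\theta}A)^{-1}(I-e^{i\theta}A)^{-*}$. Hence the covariance $V$ of any stacked segment of the process satisfies
\begin{equation}\label{eq:V}
\tfrac14I\preceq V\preceq(1-\rho)^{-2}I .
\end{equation}

\begin{definition}[Moments]
For $\mathbf h\in\mathbb Z^k$, we call $M_{\mathbf h}(A,u)=u^\top K_{h_1}\cdots K_{h_k}u$ a moment of order $k$. For two pairs, let
\[
\Delta_m=\sum_{k=1}^m\sum_{\mathbf h\in\mathbb Z^k}|M_{\mathbf h}(A_0,u_0)-M_{\mathbf h}(A_1,u_1)|.
\]
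The uncertainty in $g$ left by the moments of order at most $m$ is
\[
\omega_m=\tfrac12\lim_{\delta\downarrow0}\ \sup\{|g(A_0,u_0)-g(A_1,u_1)|:\ \Delta_m\le\delta\}.
\]
\end{definition}

The number $\omega_m$ is deterministic and does not depend on $n$ or $T$.

\subsection{Prior Results}

We first put the classical formula for this stability radius \cite{HP,SS,LH} in a convenient form. Let
\[
F_r(z)=\frac1{r-z},\qquad F_{r,s}(z)=\frac{s-z}{(r-z)(\bar r-z)}\quad(-\rho\le s\le\rho).
\]
Write $\Q(F)=\|F(A)u\|^2$ for rows and $\Q(F)=\|F(A^\top)u\|^2$ for columns.

\begin{lemma}[Formula for fragility]\label{lem:formula}
For a real target $r$, $g=\Q(F_r)$. For a non-real target $r$, $g=\min_s\Q(F_{r,s})$. For $\Z=\mathbb T$,
\[
g=\max\Big\{\Q(F_1),\ \Q(F_{-1}),\ \max_{|r|=1}\min_s\Q(F_{r,s})\Big\}.
\]
\end{lemma}

\begin{proof}
By transposition it suffices to treat rows. We have $r\in\sigma(A+u\Gamma^\top)$ exactly when $\Gamma^\top(rI-A)^{-1}u=1$, which settles real $r$. For non-real $r$, put $x=[(rI-A)(\bar rI-A)]^{-1}u$, a real vector. The condition becomes $\Gamma^\top x=0$ and $\Gamma^\top Ax=-1$. Thus $g=\dist(Ax,\R x)^2$, and the nearest point $sx$ has $|s|\le\rho$. For $\mathbb T$, take the maximum over $r$. Including $r=\pm1$ in the last term changes nothing, because the minimum over $s$ is also the minimum over all real $s$, and $s=r$ gives $F_r$.
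\end{proof}

Let $\mathcal F$ be the family of functions in the formula for the given target. There is $\varrho>\rho$ such that each $F\in\mathcal F$ has an expansion
\begin{equation}\label{eq:taylor}
F(z)=\sum_{i\ge0}\alpha_iz^i,\qquad\alpha_i\in\R,\quad|\alpha_i|\le C\varrho^{-i}.
\end{equation}
In particular $0\le g\le C$. For two pairs, $|g-g'|\le\sup_{F\in\mathcal F}|\Q(F)-\Q'(F)|$.

We also use four standard facts.
\begin{enumerate}
\item[(F1)] (Le Cam.) Suppose $P_0,P_1$ are mixtures of data laws on which $g$ equals $g_0,g_1$ respectively. Then $\mathcal R\ge\frac12|g_0-g_1|(1-\TV(P_0,P_1))$.
\item[(F2)] If $z\sim N(0,V)$, then $\operatorname{Var}(z^\top Hz)\le2\|V\|^2\|H\|_F^2$.
\item[(F3)] (Inverse Wishart moments \cite{vR}.) Let $S$ be a $T\times T$ Wishart matrix with $N$ degrees of freedom and scale $\Sigma$, where $\nu=N-T>3$. Then $\E S^{-1}=\Sigma^{-1}/(\nu-1)$. For $\Sigma=I$, the centered matrix $\Xi=I-(\nu-1)S^{-1}$ satisfies
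\[
\E\,\Xi_{ij}\Xi_{kl}=\frac{2\delta_{ij}\delta_{kl}+(\nu-1)(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})}{\nu(\nu-3)} .
\]
\item[(F4)] (Bernstein \cite{DeV}.) A polynomial of degree at most $N$ that is bounded by $1$ on $[-1,1]$ is bounded by $(R+\sqrt{1+R^2})^N\le e^{RN}$ on the complex disc $|z|\le R$.
\end{enumerate}

\section{Results}

\subsection{Neural fragility needs almost $n$ samples unless it is a spectral density}

\begin{definition}
The estimation problem is \emph{spectral} if it concerns column fragility and either $\Z=\{1\}$, or $\Z=\{-1\}$, or $\Z=\mathbb T$ with $\rho\le1/\sqrt3$.
\end{definition}

\begin{theorem}[Dichotomy]\label{thm:dich}
\leavevmode
\begin{enumerate}
\item[(a)] If the problem is spectral, then $\mathcal R(n,T)\le C\sqrt{(\log T)/T}$ for all $n\ge1$ and $T\ge2$. The estimator reads only the channel being scored.
\item[(b)] Otherwise, for every $m\ge2$ and $n\ge C^m$,
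\[
T\le\frac cm\,n^{1-1/(m+1)}\quad\Longrightarrow\quad\mathcal R(n,T)\ge c^m .
\]
\end{enumerate}
\end{theorem}

Thus the identification step in \cite{LH} is unnecessary in the spectral cases. In all other cases, no method can save a fixed power of $n$ and remain consistent. Taking $m$ to be a small multiple of $\log n$ shows that error $n^{-c}$ requires at least $cn/\log n$ samples.

\begin{theorem}[Exact limiting error]\label{thm:limit}
Fix $m\ge1$. If $n\to\infty$ and $n^{1-1/m}\ll T\ll n^{1-1/(m+1)}$, then
\[
\mathcal R(n,T)\longrightarrow\omega_m .
\]
If the problem is not spectral, then $c^m\le\omega_m\le Ce^{-cm}$ for all $m\ge1$.
\end{theorem}

For example, lengthening a window from $n^{0.51}$ to $n^{0.66}$ samples does not change the limiting worst-case error at all. In a problem that is not spectral, a small fixed error $\epsilon$ costs $n^{1-\Theta(1/\log(1/\epsilon))}$ samples. The obstruction also affects the ranking of channels, which is how the score is used.

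\begin{corollary}[Consistency and localization]\label{cor}
Suppose the problem is not spectral, and let $n\to\infty$.
\begin{enumerate}
\item[(a)] $\mathcal R(n,T)\to0$ if and only if $\liminf(\log T/\log n)\ge1$.
\item[(b)] For each $\alpha<1$ there is $\delta>0$ with the following property. Fix $k\ge2$ and let $T\le n^\alpha$. Suppose we are promised that one of the channels $1,\dots,k$ has $g$ at least $\delta$ larger than each of the other $k-1$. In the worst case, every rule finds that channel with probability at most $1/k+o(1)$.
\end{enumerate}
\end{corollary}

\subsection{Theoretical Analysis of the Threshold and the Lower Bound}

Three statements carry the argument.

\paragraph{Where $1/\sqrt3$ comes from}
The first compares the cost of creating a complex pair of eigenvalues on $\mathbb T$ with the cost of creating a real one. Its use of skew-symmetric matrices is in the spirit of \cite{QD}.

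\begin{lemma}[Real crossings are cheapest]\label{lem:cross}
For every pair and every $|r|=1$,
\[
\min_s\Q(F_{r,s})\le\frac{\rho^2}{(1-\rho^2)^2},\qquad\max\{\Q(F_1),\Q(F_{-1})\}\ge\frac1{1+\rho^2}.
\]
Hence $g=\max\{\Q(F_1),\Q(F_{-1})\}$ when $\Z=\mathbb T$ and $\rho\le1/\sqrt3$.
\end{lemma}

\begin{proof}
Again it suffices to treat rows. The matrix $x\wedge y=xy^\top-yx^\top$ has norm $\|x\|\dist(y,\R x)$. Define $x$ by $u=x-2(\re r)Ax+A^2x$, and let $\Omega=x\wedge Ax$. Then $u\wedge Ax=\Omega-A\Omega A^\top$, so
\[
(1-\rho^2)\|x\|\dist(Ax,\R x)=(1-\rho^2)\|\Omega\|\le\|Ax\|\le\rho\|x\|.
\]
This is the first bound. For the second, put $y=(I-A^2)^{-1}u$. Then $\Q(F_{\pm1})=\|y\pm Ay\|^2$, and these two numbers have mean $\|y\|^2+\|Ay\|^2$. Moreover,
\[
1=\|y-A^2y\|^2\le(\|y\|+\rho\|Ay\|)^2\le(1+\rho^2)(\|y\|^2+\|Ay\|^2).
\]
Finally, $\rho^2(1+\rho^2)\le(1-\rho^2)^2$ is equivalent to $3\rho^2\le1$.
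\end{proof}

\paragraph{Systems with equal moments}
If $A$ is symmetric, then $A^j=K_j-K_{j+2}$, so first-order moments determine $g$. For general systems, no finite order is enough.

\begin{theorem}[Equal moments, different fragility]\label{thm:pair}
Suppose the problem is not spectral. For each $m\ge2$ there are two pairs of dimension at most $C^m$ with
\[
\Delta_m=0\qquad\text{and}\qquad|g(A_0,u_0)-g(A_1,u_1)|\ge c^m.
\]
Both pairs have $g\ge c$.
\end{theorem}

By the last assertion, the lower bound of Theorem~\ref{thm:dich}(b) also holds for $f$, on systems of bounded fragility.

\paragraph{What a short recording reveals}
Take two pairs whose dimensions sum to $d\le n/2$. Let $\bar A=A_0\oplus A_1\oplus0$ act on $\R^n$, and regard $u_i$ as a vector in its own summand. Draw $O$ uniformly from the orthogonal matrices with $Ou_i=e_1$. Let $P_i$ be the law of a recording from $O\bar AO^\top$. By Lemma~\ref{lem:formula}, $g(O\bar AO^\top,e_1)=g(A_i,u_i)$ for every such $O$.

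\begin{theorem}[Short recordings reveal only low-order moments]\label{thm:tv}
For all $m,T\ge1$,
\[
\TV(P_0,P_1)\le C\sqrt T\,\Big[\Big(\frac{CmT}n\Big)^{m/2}+\Delta_m\Big].
\]
\end{theorem}

The bound does not involve $d$. Its first term vanishes precisely when $T\ll n^{1-1/(m+1)}$, and above that scale the moments of order $m+1$ can be estimated.

\section{Discussion}

The analysis in \cite{LH} assumes a good estimate of the whole system. Outside the spectral cases, that assumption is almost optimal in its demand for data. In the spectral cases it can be removed, because fragility is then determined by the channel's own power at frequencies $0$ and $\pi$. Row and column perturbations obey the same deterministic norm bounds, but can need very different amounts of data.

These are worst-case results with unoptimized constants, and they do not show that clinical recordings resemble the hard systems. The upper bounds use the known noise covariance. The lower bounds remain valid in any larger model. We have not found $\omega_m$ in closed form or determined its exact exponential rate. Theorem~\ref{thm:limit} forces infinitely many of the steps to be strict in a problem that is not spectral, but we have not shown that all of them are. The limit at the critical lengths $T\asymp n^{1-1/m}$ is also left open.

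\begin{thebibliography}{99}
\bibitem{SS} D. Sritharan and S. V. Sarma. Fragility in dynamic networks: application to neural networks in the epileptic cortex. \emph{Neural Computation} 26 (2014), 2294--2327.
\bibitem{Li17} A. Li, S. Inati, K. Zaghloul and S. Sarma. Fragility in epileptic networks: the epileptogenic zone. \emph{American Control Conference}, 2017.
\bibitem{Li21} A. Li et al. Neural fragility as an EEG marker of the seizure onset zone. \emph{Nature Neuroscience} 24 (2021), 1465--1474.
\bibitem{LH} A. Li and C. Huynh. Analysis of neural fragility: bounding the norm of a rank-one perturbation matrix. arXiv preprint, February 2022.
\bibitem{Sim} M. Simchowitz, H. Mania, S. Tu, M. I. Jordan and B. Recht. Learning without mixing: towards a sharp analysis of linear system identification. arXiv:1802.08334.
\bibitem{TBR} S. Tu, R. Boczar and B. Recht. Minimax lower bounds for $\mathcal H_\infty$-norm estimation. arXiv:1809.10855.
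\bibitem{Costa} M. Costa, K. Hoshisashi, F. Morone, T. Rogers and P. Barucca. Fundamental limits of stability inference in high-dimensional complex systems. arXiv:2606.23644.
\bibitem{VG} N. Verzelen and E. Gassiat. Adaptive estimation of high-dimensional signal-to-noise ratios. arXiv:1602.08006.
\bibitem{KV} W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. arXiv:1805.01626.
\bibitem{Lu} J. Lu. Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.
\bibitem{DL} D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II. \emph{Annals of Statistics} 19 (1991), 633--667.
\bibitem{HP} D. Hinrichsen and A. J. Pritchard. \emph{Mathematical Systems Theory I}. Springer, 2005.
\bibitem{vR} D. von Rosen. Moments for the inverted Wishart distribution. \emph{Scandinavian Journal of Statistics} 15 (1988), 97--109.
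\bibitem{DeV} R. A. DeVore and G. G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.
\bibitem{QD} L. Qiu and E. J. Davison. The stability robustness determination of state space models with real unstructured perturbations. \emph{Mathematics of Control, Signals, and Systems} 4 (1991), 247--267.
\end{thebibliography}

\appendix
\section{Appendix: Proofs}

\subsection{Equal moments, different fragility (Theorem \ref{thm:pair})}

We work with words in noncommuting letters $\la,\lb$. A series $p=\sum_wp_ww$ is evaluated as $p(A)$ by substituting $A$ for $\la$ and $A^\top$ for $\lb$. Call $p$ \emph{admissible} if $\sum|p_w|\rho^{|w|}<\infty$ and all its words have the form
\[
\la^{i_1}\lb^{j_1}\cdots\la^{i_m}\lb^{j_m}\qquad(i_l,j_l\ge0).
\]
For a polynomial $\phi$, put $\langle\phi,p\rangle=\sum_w\phi_wp_w$. Let $\kappa_h$ be the sum of the nonempty words $\la^i\lb^j$ with $i-j=h$. By \eqref{eq:K}, $K_h=\delta_{h0}I+\kappa_h(A)$.

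We first find a formal functional that annihilates short products of the $\kappa_h$. We then realize it by matrices.

\begin{lemma}[Cancellation]\label{lem:phi}
There is a polynomial $\phi$ with integer coefficients, supported on nonempty words of length at most $4m$, such that $\sum|\phi_w|\le8^m$ and:
\begin{enumerate}
\item[(i)] $\langle\phi,\kappa_{h_1}\cdots\kappa_{h_k}\rangle=0$ for all $0\le k\le m$ and all $h_1,\dots,h_k$;
\item[(ii)] $\phi$ equals $\la-\la\la\lb$ plus a combination of words that contain both $\la\lb$ and $\lb\la$ as consecutive letters.
\end{enumerate}
\end{lemma}

\begin{proof}
Introduce noncommuting variables $\gamma_h$, $h\in\mathbb Z$. For each way of cutting a word $w$ into nonempty blocks $\la^i\lb^j$, form the ordered product of the variables $\gamma_{i-j}$. Let $\Phi(w)$ be the sum of these products, and extend $\Phi$ linearly. The coefficient of $\gamma_{h_1}\cdots\gamma_{h_k}$ in $\Phi(\phi)$ is $\langle\phi,\kappa_{h_1}\cdots\kappa_{h_k}\rangle$. So (i) says that $\Phi(\phi)$ has no term of degree at most $m$.

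For $h\ge0$, let $\lw_h=\la^{h+1}\lb$ and $\lw_{-h}=\la\lb^{h+1}$. Every cutting must cut each occurrence of $\lb\la$. Hence $\Phi$ is multiplicative on products of the $\lw_h$. Put $X_0=\gamma_0$, and for $h\ge1$ put $X_h=\Phi(\la^h)$ and $X_{-h}=\Phi(\lb^h)$. Then
\begin{equation}\label{eq:rec}
\Phi(\lw_h)=X_h+\sum_{(i,j)\in\mathcal S_h}X_iX_j\qquad(h\in\mathbb Z),
\end{equation}
where $\mathcal S_0=\{(1,-1)\}$ and, for $h\ge1$,
\[
\mathcal S_h=\{(h,0),(h+1,-1)\},\qquad\mathcal S_{-h}=\{(0,-h),(1,-h-1)\}.
\]
To check this for $h\ge1$, sort the cuttings of $\la^{h+1}\lb$ by their last block. The block $\lb$ gives $X_{h+1}X_{-1}$, the block $\la\lb$ gives $X_hX_0$, and the blocks $\la^{i+1}\lb$ with $1\le i\le h$ together give $X_h$. For negative indices, sort by the first block. The case $h=0$ is immediate.

Define $\psi_h^{(1)}=\lw_h$ and, for $k\ge2$,
\[
\psi_h^{(k)}=-\sum_{(i,j)\in\mathcal S_h}\ \sum_{l=1}^{k-1}\psi_i^{(l)}\psi_j^{(k-l)} .
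\]
Each word of $\psi_h^{(k)}$ is a product of $k$ of the words $\lw_i$. So all terms of $\Phi(\psi_h^{(k)})$ have degree at least $k$. We claim that for all $h$,
\[
X_h\equiv\sum_{l\le k}\Phi(\psi_h^{(l)})\quad\text{modulo terms of degree greater than }k .
\]
This holds for $k=0$, since no $X_h$ has a constant term. If it holds for $k-1$, then
\[
X_iX_j\equiv\sum_{l+l'\le k}\Phi(\psi_i^{(l)}\psi_j^{(l')})
\]
modulo terms of degree greater than $k$. Substituting in \eqref{eq:rec} proves the claim for $k$.

Take $\phi=\la-\sum_{k\le m}\psi_1^{(k)}$. Since $\Phi(\la)=X_1$, (i) holds, and (ii) holds by construction. The sets $\mathcal S_h$ have at most two elements. By induction, the absolute coefficients of $\psi_h^{(k)}$ sum to at most $2^{k-1}\mathrm{Cat}_{k-1}\le8^{k-1}$, where $\mathrm{Cat}_j$ is the $j$th Catalan number. Also $|i|+|j|\le|h|+2$ on $\mathcal S_h$, so the words of $\psi_h^{(k)}$ have length at most $|h|+4k-2$.
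\end{proof}

\begin{lemma}[Reading a coefficient from weighted paths]\label{lem:path}
Let $w$ be a word of length $1\le\ell\le4m$. There are at most $C^m$ real matrices $A_\nu$, with rows and columns indexed by $0,\dots,\ell$ and $\|A_\nu\|\le\rho$, and real numbers $\beta_\nu$ with $\sum|\beta_\nu|\le C^m$, such that
\[
p_w=\sum_\nu\beta_\nu\,p(A_\nu)_{0\ell}\qquad\text{for every admissible }p .
\]
\end{lemma}

\begin{proof}
On the path $0,1,\dots,\ell$, edge $i$ joins $i-1$ to $i$. Its \emph{level} is the largest $j$ such that $2^j$ divides $i$. Let $k_j$ be the number of edges of level $j$, for $0\le j\le J=\lfloor\log_2\ell\rfloor$. Give each edge of level $j$ the weight $\rho s_j/2$, where $s_j\in[-1,1]$. Place the weight of edge $i$ at entry $(i-1,i)$ of $A(s)$ if the $i$th letter of $w$ is $\la$, and at entry $(i,i-1)$ otherwise. All other entries are zero, so $\|A(s)\|\le\rho$.

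A forward step across edge $i$ reads the $i$th letter of $w$, and a backward step reads the other letter. The entry $p(A(s))_{0\ell}$ is a sum over walks from $0$ to $\ell$. Each walk contributes its product of weights times the coefficient in $p$ of the word it reads. A change of direction forces a change of letter. By admissibility, a contributing walk therefore has at most $2m$ maximal monotone runs, of which at most $m$ are backward. In particular, $p(A(s))_{0\ell}$ is a polynomial in $s$.

Extract the coefficient of $s_J^{k_J}$, then that of $s_{J-1}^{k_{J-1}}$, and so on. Every walk crosses every edge. So when we reach level $j$, the remaining walks cross each edge of higher level exactly once, and forwards. Between any two edges of level $j$ lies one of higher level. Each backward run thus contains at most one edge of level $j$. The remaining polynomial has degree at most $k_j+2m\le6m$ in $s_j$. After level $0$, only the straight walk remains, and we obtain $(\rho/2)^\ell p_w$.

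Consider polynomials of degree at most $6m$ with the supremum norm on $[-1,1]$. By (F4) and Cauchy's estimate with $R=2^{-j-1}$, the coefficient of $s^{k_j}$ is a functional of norm at most $2^{(j+1)k_j}e^{6m2^{-j-1}}$. The dual unit ball is the convex hull of the signed point evaluations. By Carath\'eodory's theorem, this functional is a combination of at most $6m+2$ evaluations, with total absolute weight at most that bound.

Compose these combinations over the levels. This uses at most $(6m+2)^{J+1}\le C^m$ points. Since
\[
\sum_j(j+1)k_j=\sum_{j\ge0}\lfloor\ell/2^j\rfloor\le2\ell,
\]
the total absolute weight is at most $4^\ell e^{6m}$. Multiplying by $(2/\rho)^\ell$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pair}]
The polynomial $\phi$ has at most $8^m$ words. Applying Lemma~\ref{lem:path} to each gives
\[
\langle\phi,p\rangle=\sum_\nu\beta_\nu\,p(A_\nu)_{0\ell_\nu},\qquad0<\beta:=\sum_\nu|\beta_\nu|\le C^m,
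\]
with at most $C^m$ terms. Define a matrix of dimension at most $C^m$ and two unit vectors by
\[
A^\circ=\bigoplus_\nu A_\nu,\qquad u^\circ_\pm=\bigoplus_\nu\sqrt{\frac{|\beta_\nu|}{2\beta}}\,\big(e_0\pm\operatorname{sgn}(\beta_\nu)e_{\ell_\nu}\big).
\]
Let $p^*$ be obtained from $p$ by reversing each word and exchanging the letters, so that $p^*(A)=p(A)^\top$. If $p$ is admissible, then so is $p^*$, and
\begin{equation}\label{eq:diff}
(u_+^\circ)^\top p(A^\circ)u_+^\circ-(u_-^\circ)^\top p(A^\circ)u_-^\circ=\beta^{-1}\langle\phi,p+p^*\rangle .
\end{equation}
Since $\kappa_h^*=\kappa_{-h}$, Lemma~\ref{lem:phi}(i) shows that the pairs $(A^\circ,u^\circ_\pm)$ have equal moments up to order $m$.

The quantity $\Q(F)$ corresponds to $p=F(\lb)F(\la)$ for rows and to $p=F(\la)F(\lb)$ for columns. Both series are admissible because $m\ge2$, and both satisfy $p=p^*$. With the coefficients of \eqref{eq:taylor}, Lemma~\ref{lem:phi}(ii) gives $\langle\phi,p\rangle=\lambda(F)$, where
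\[
\lambda(F)=\alpha_0\alpha_1\quad\text{for rows},\qquad\lambda(F)=\alpha_1(\alpha_0-\alpha_2)\quad\text{for columns}.
\]

To control which $F$ attains $g$, we add a base pair $(A_*,u_*)$. For $0<\tau\le1$, consider the two pairs
\[
\Big(A_*\oplus A^\circ,\ \sqrt{1-\tau}\,u_*\oplus\sqrt\tau\,u^\circ_\pm\Big).
\]
They have $\Delta_m=0$. Write $\Q_\pm,g_\pm$ for their values and $\Q_*$ for that of the base. Uniformly over $\mathcal F$ and $m$,
\begin{equation}\label{eq:mix}
\Q_+(F)-\Q_-(F)=\frac{2\tau}\beta\lambda(F),\qquad|\Q_\pm(F)-\Q_*(F)|\le C\tau .
\end{equation}
In each case below, the base and $\tau$ are independent of $m$. We show that $|g_+-g_-|\ge c/\beta$, which gives the stated gap.

\emph{A real target.} Take any base and $\tau=1$. Here $\alpha_i=r^{-i-1}$. So $\lambda=r^{-3}$ for rows and $\lambda=(r^2-1)r^{-5}$ for columns. This vanishes only in the spectral cases.

\emph{The circle, rows.} Take the scalar base $A_*=\rho$, $u_*=1$. Then $\min_s\Q_*(F_{r,s})=0$ and $\Q_*(F_1)>\Q_*(F_{-1})$. For small $\tau$ we get $g_\pm=\Q_\pm(F_1)$, and $\lambda(F_1)=1$.

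For the last two cases, let $\mu=s_*+iy_*$ with $|\mu|=\rho$ and $y_*>0$. Let $A_*$ be multiplication by $\mu$ on $\mathbb C\cong\R^2$, and let $u_*=e_1$. For both rows and columns, $\Q_*(F)=|F(\mu)|^2$. Thus
\begin{equation}\label{eq:base}
\Q_*(F_{r,s})=\frac{(s-s_*)^2+y_*^2}{|(r-\mu)(\bar r-\mu)|^2}.
\end{equation}
As $\tau\to0$, the minimizers of $s\mapsto\Q_\pm(F_{r,s})$ therefore tend to $s_*$, uniformly in $m$ and $r\in\Z$. With $x=\re r$, the first coefficients of $F_{r,s}$ are
\[
\alpha_0=sd_0,\quad\alpha_1=sd_1-d_0,\quad\alpha_2=sd_2-d_1,\qquad
d_0=\frac1{|r|^2},\quad d_1=\frac{2x}{|r|^4},\quad d_2=\frac{4x^2-|r|^2}{|r|^6}.
\]

\emph{A non-real target.} None of $\alpha_0$, $\alpha_1$ and $\alpha_0-\alpha_2$ vanishes identically in $s$. For the last of these, note that $d_1=0$ implies $d_2<0<d_0$. Choose $s_*\in(-\rho,\rho)$ with $\lambda(F_{r,s_*})\ne0$. On a small interval around $s_*$, $\lambda$ has constant sign and $|\lambda|\ge c$. For small $\tau$, both minima are attained in this interval, so \eqref{eq:mix} gives the gap.

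\emph{The circle, columns, $\rho>1/\sqrt3$.} For $|r|=1$, \eqref{eq:base} gives
\[
\min_s\Q_*(F_{r,s})=\frac{\rho^2y_*^2}{\big((1+\rho^2)s_*-2\rho^2x\big)^2+(1-\rho^2)^2y_*^2}.
\]
For small $s_*>0$, this has a unique maximizer $x_*=(1+\rho^2)s_*/(2\rho^2)\in(0,1)$, with value $\rho^2/(1-\rho^2)^2$. Since $3\rho^2>1$, that value exceeds both numbers $\Q_*(F_{\pm1})=(1+\rho^2\mp2s_*)^{-1}$ when $s_*$ is small. At $(x_*,s_*)$ we also have, for small $s_*>0$,
\[
\lambda=(2x_*s_*-1)(2s_*+2x_*-4x_*^2s_*)<0 .
\]
Fix such an $s_*$ and a closed rectangle around $(x_*,s_*)$ on which $\lambda\le-c$. For small $\tau$, both $g_\pm$ equal $\max_x\min_s\Q_\pm(F_{r,s})$ taken over this rectangle. Again \eqref{eq:mix} gives the gap.

Finally, for a real target $g_\pm\ge(|r|+\rho)^{-2}$. In the other cases the base has positive $g$, so $g_\pm\ge c$ for small $\tau$.
\end{proof}

\subsection{Short recordings reveal only low-order moments (Theorem \ref{thm:tv})}

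The proof rotates $u_0$ into $u_1$. It expresses the derivative of the law using $m+1$ independent groups of pure noise channels.

\paragraph{Step 1: reduction to a Gram matrix.}
Let $Z\in\R^{T\times d}$ be a recording of $A_0\oplus A_1$. Let $G\in\R^{T\times(n-d)}$ be an independent standard Gaussian matrix. Under $P_i$, the data matrix is $X=[Z\ G]O^\top$. Its law is invariant under right multiplication by orthogonal matrices that fix $e_1$. The orbits of this action are the level sets of
\[
(Xe_1,XX^\top)=(Zu_i,\ ZZ^\top+GG^\top).
\]
Given this statistic, $X$ has the same conditional law under $P_0$ and $P_1$. It suffices to compare the laws of the statistic.

Let $N=\lfloor n/(2m+2)\rfloor$. If $N<8T$, then $n<32mT$ and the theorem is trivial for large $C$. So assume $N\ge8T$. The matrix $GG^\top$ is a sum of independent Wishart matrices $S_0,\dots,S_m$, each with $N$ degrees of freedom and scale $I$, and an independent remainder. Removing the remainder can only increase the distance. For $0\le\theta\le\pi/2$, let $\mu_\theta$ be the law of $(Zv_\theta,W)$, where
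\[
v_\theta=(\cos\theta)u_0\oplus(\sin\theta)u_1,\qquad W=ZZ^\top+S_0+\dots+S_m .
\]
Then $\TV(P_0,P_1)\le\TV(\mu_0,\mu_{\pi/2})$.

Put $\nu=N-T$ and $\Xi_j=I-(\nu-1)S_j^{-1}$. By (F3), $\E\Xi_j^2=\eta^2I$, where
\begin{equation}\label{eq:eta}
\eta^2=\frac{2+(\nu-1)(T+1)}{\nu(\nu-3)}\le\frac{4T}N\le\min\Big\{1,\frac{32mT}n\Big\}.
\end{equation}
Also by (F3), every fixed $T\times T$ matrix $H$ satisfies
\begin{equation}\label{eq:trace}
\E(\tr\Xi_jH)^2\le\frac{2T+2(\nu-1)}{\nu(\nu-3)}\|H\|_F^2\le\|H\|_F^2 .
\end{equation}

\paragraph{Step 2: a formula for the derivative.}
Stack the rows of $Z$ into $z\in\R^T\otimes\R^d$. Its covariance is $V=\sum_hJ_h\otimes K_h$, where $J_h$ has ones at the entries $(s,t)$ with $s-t=h$ and zeros elsewhere. Let $U=I_T\otimes v_\theta$ and $\dot U=I_T\otimes\dot v_\theta$, where the dot denotes $d/d\theta$. Then $Zv_\theta=U^\top z$ and $U^\top U=I_T$. For a $T\times T$ matrix $H$, write $\bar H=H\otimes I_d$. Define
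\begin{gather*}
Y_0=\dot U^\top,\qquad Y_j=Y_{j-1}V\bar\Xi_j\quad(1\le j\le m),\\
B=Y_m+\sum_{j=0}^{m-1}(Y_jVU)\,U^\top(V^{-1}-\bar\Xi_m),\qquad
\zeta_\theta=z^\top(V^{-1}-\bar\Xi_0)UBz-\tr(BU).
\end{gather*}
For $\xi\in\R^T$ and a small real symmetric matrix $\Lambda$, let
\[
L_\theta=\exp\big(\xi^\top U^\top z+\tfrac12\tr\Lambda W\big).
\]
We claim that
\begin{equation}\label{eq:score}
\frac d{d\theta}\E L_\theta=\E[\zeta_\theta L_\theta].
\end{equation}
Let $\tilde\E$ denote expectation under the density $L_\theta/\E L_\theta$, and put $\tilde V=(V^{-1}-\bar\Lambda)^{-1}$. Under this law, $z,S_0,\dots,S_m$ are still independent. Moreover, $z\sim N(\tilde VU\xi,\tilde V)$, and each $S_j$ is Wishart with scale $(I-\Lambda)^{-1}$. Hence $\tilde\E\Xi_j=\Lambda$ by (F3).

No $\Xi_j$ appears twice in a term of $B$. Therefore
\[
(\tilde\E B)\tilde VU=\dot U^\top\Big[(V\bar\Lambda)^m\tilde V+\sum_{j<m}(V\bar\Lambda)^jV\Big]U=\dot U^\top\tilde VU,
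\]
where we iterated the identity $\tilde V=V+V\bar\Lambda\tilde V$. Since $B$, $\Xi_0$ and $z$ are independent,
\[
\tilde\E\zeta_\theta=\tilde\E\big[z^\top\tilde V^{-1}U(\tilde\E B)z\big]-\tr\big((\tilde\E B)U\big)=\xi^\top(\tilde\E B)\tilde VU\xi=\xi^\top\dot U^\top\tilde VU\xi .
\]
On the other hand, $\log\E L_\theta$ equals $\frac12\xi^\top U^\top\tilde VU\xi$ plus a term independent of $\theta$. Its derivative is the same expression, which proves \eqref{eq:score}.

Step 3 shows that $\zeta_\theta$ is bounded in $L^2$, and the same is true of $L_\theta$ for small $\Lambda$. Integrating \eqref{eq:score} shows that $\mu_{\pi/2}-\mu_0$ and the finite signed measure
\[
D\longmapsto\int_0^{\pi/2}\E\big[\zeta_\theta\,\mathbf 1\{(Zv_\theta,W)\in D\}\big]\,d\theta
\]
have equal, absolutely convergent Laplace transforms near the origin. They are therefore equal, and
\begin{equation}\label{eq:tvscore}
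\TV(\mu_0,\mu_{\pi/2})\le\frac\pi2\sup_\theta(\E\zeta_\theta^2)^{1/2}.
\end{equation}

\paragraph{Step 3: the second moment.}
Since $\bar\Xi_0U=U\Xi_0$,
\[
\zeta_\theta=\big[z^\top V^{-1}UBz-\tr(BU)\big]-z^\top U\Xi_0Bz .
\]
Condition on all the $\Xi_j$. The bracket has mean zero and, by (F2) and \eqref{eq:V}, variance at most $C\|B\|_F^2$. The last quadratic form has mean $\tr(\Xi_0BVU)$ and variance at most $C\|\Xi_0B\|_F^2$. Averaging over $\Xi_0$ with \eqref{eq:eta} and \eqref{eq:trace} gives
\[
\E\zeta_\theta^2\le C\,\E\|B\|_F^2 .
\]

If $H$ is independent of $\Xi_j$, then $\E\|H\bar\Xi_j\|_F^2=\eta^2\E\|H\|_F^2$. As $\|Y_0\|_F^2=T$, it follows that $\E\|Y_m\|_F^2\le T(\eta\|V\|)^{2m}$. For $j<m$,
\[
Y_jVU=\sum_{\mathbf h\in\mathbb Z^{j+1}}\big(\dot v_\theta^\top K_{h_1}\cdots K_{h_{j+1}}v_\theta\big)\,J_{h_1}\Xi_1J_{h_2}\cdots\Xi_jJ_{h_{j+1}} .
\]
The scalar factor equals $\sin\theta\cos\theta\,[M_{\mathbf h}(A_1,u_1)-M_{\mathbf h}(A_0,u_0)]$. The matrix factor has mean squared Frobenius norm at most $T$, because $\|J_h\|\le1$ and $\eta\le1$. Right multiplication by the independent matrix $U^\top(V^{-1}-\bar\Xi_m)$ increases the root mean square norm by a factor of at most $5$. Minkowski's inequality now gives
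\[
(\E\|B\|_F^2)^{1/2}\le\sqrt T\,\big[(\eta\|V\|)^m+5\Delta_m\big].
\]
Together with \eqref{eq:V}, \eqref{eq:eta} and \eqref{eq:tvscore}, this proves the theorem. \qed

\subsection{Dichotomy (Theorem \ref{thm:dich})}

(a) For columns and $r=\pm1$, \eqref{eq:K} gives
\[
\Q(F_r)=\sum_{i,j\ge0}r^{i-j}e_1^\top A^i(A^\top)^je_1=\sum_{h\in\mathbb Z}r^he_1^\top K_he_1 .
\]
This is the spectral density of $y_t=e_1^\top x_t$ at frequency $0$ or $\pi$. Let $L=\lceil\log T/\log(1/\rho)\rceil$. We may assume $L\le T/2$, since otherwise $T\le C$ and the estimator $0$ suffices. Use the classical truncated estimator
\[
\hat\Q_r=\sum_{|h|\le L}\frac{r^h}{T-|h|}\sum_{t=1}^{T-|h|}y_{t+|h|}y_t .
\]
Its bias is at most $C\rho^L\le C/T$. It is a quadratic form whose matrix has squared Frobenius norm $\sum_{|h|\le L}(T-|h|)^{-1}\le CL/T$. By (F2) and \eqref{eq:V}, its variance is at most $CL/T$. For $\Z=\mathbb T$ and $\rho\le1/\sqrt3$, use $\max\{\hat\Q_1,\hat\Q_{-1}\}$ and Lemma~\ref{lem:cross}.

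(b) Take the pairs of Theorem~\ref{thm:pair}. Their dimensions sum to at most $n/2$ when $n\ge C^m$. The hypothesis on $T$ gives $T(mT/n)^m\le c^{m+1}$. For small enough $c$, Theorem~\ref{thm:tv} yields $\TV(P_0,P_1)\le\frac12$. Apply (F1). \qed

\subsection{Exact limiting error (Theorem \ref{thm:limit})}

\paragraph{The lower limit.}
For each $n$, choose two pairs with $\Delta_m\le1/n$ whose values of $g$ differ by at least $2\omega_m-1/n$. Their dimensions may be too large, so we compress them.

Let $D=\lceil\log^2n\rceil$. Let $\mathcal W$ be the set of words $\la^{i_1}\lb^{j_1}\cdots\la^{i_{m+1}}\lb^{j_{m+1}}$ of length at most $D$, including the empty word. For a pair $(A,u)$, let $A'$ be the orthogonal compression of $A$ to
\[
\operatorname{span}\{w(A)u:\ w\in\mathcal W\}.
\]
Then $\|A'\|\le\rho$, and the dimension is at most $(D+1)^{2m+2}=o(n)$. The set $\mathcal W$ is closed under deleting the first letter. Induction on length gives $w(A')u=w(A)u$ for all $w\in\mathcal W$.

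Thus only words longer than $D$ are affected in the expansions of $\Q(F)$ and of the moments of order at most $m$. By \eqref{eq:taylor}, $g$ changes by $o(1)$, uniformly over pairs. By \eqref{eq:K}, the total absolute change in these moments is at most
\[
2\sum_{k\le m}\ \sum_{i_1+j_1+\dots+i_k+j_k>D}\rho^{i_1+j_1+\dots+i_k+j_k}\le C_m\rho^{D/2}=o(1/n).
\]
So the compressed pairs have $\Delta_m\le2/n$ for large $n$. Since $T\ll n^{m/(m+1)}$, Theorem~\ref{thm:tv} gives $\TV(P_0,P_1)\to0$. By (F1), $\liminf\mathcal R(n,T)\ge\omega_m$.

\paragraph{The upper limit.}
We first estimate any fixed moment of order $k\le m$, uniformly in $A$. Take $m$ blocks of the recording, each of length $\ell=\lfloor T/(2m)\rfloor$, separated by gaps of length $\ell$.

The conditional covariance of $x_{t+\ell}$ given $x_t$ is $K_0-A^\ell K_0(A^\top)^\ell\succeq I$. Their mutual information is therefore at most
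\[
\tfrac12\tr\big(A^\ell K_0(A^\top)^\ell\big)\le Cn\rho^{2\ell}.
\]
By the chain rule and the Markov property, the relative entropy of the joint law of the blocks from the product of their laws is at most $C(m-1)n\rho^{2\ell}$. This tends to zero, because $T\gg\sqrt n$ when $m\ge2$. By Pinsker's inequality, we may treat the blocks as independent when proving convergence in probability.

In block $j$, let $\hat K^{(j)}$ be the average of the $\ell-|h_j|$ available products $x_{t+h_j}x_t^\top$. It is unbiased for $K_{h_j}$. For fixed vectors $v,v'$ and large $T$, (F2) and \eqref{eq:V} give
\[
\operatorname{Var}(v'^\top\hat K^{(j)}v)\le\frac{C_m}T\|v\|^2\|v'\|^2,
\qquad\text{and hence}\qquad
\E\|\hat K^{(j)}v\|^2\le C_m\Big(1+\frac nT\Big)\|v\|^2 .
\]
Put $\hat M_{\mathbf h}=e_1^\top\hat K^{(1)}\cdots\hat K^{(k)}e_1$. Its error is
\[
\sum_{j=1}^ke_1^\top K_{h_1}\cdots K_{h_{j-1}}\big(\hat K^{(j)}-K_{h_j}\big)\hat K^{(j+1)}\cdots\hat K^{(k)}e_1 .
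\]
For independent blocks, this has mean square at most $C_mT^{-1}(1+n/T)^{m-1}$, which tends to zero.

Now fix $\delta>0$. By \eqref{eq:K}, outside some fixed finite set of indices, the moments of order at most $m$ have absolute sum at most $\delta/4$ for every pair. Estimate those by zero and the others as above. With probability tending to one, uniformly in $A$, the true pair satisfies
\[
\sum_{k\le m}\sum_{\mathbf h\in\mathbb Z^k}|\hat M_{\mathbf h}-M_{\mathbf h}|\le\delta/2 .
\]
Output the midpoint of the infimum and supremum of $g$ over all pairs satisfying this inequality, or $0$ if there are none. Any two such pairs have $\Delta_m\le\delta$, and $g$ is bounded. Therefore
\[
\limsup\mathcal R(n,T)\le\tfrac12\sup\{|g(A_0,u_0)-g(A_1,u_1)|:\ \Delta_m\le\delta\}.
\]
Letting $\delta\downarrow0$ gives $\limsup\mathcal R(n,T)\le\omega_m$.

\paragraph{The size of $\omega_m$.}
The lower bound follows from Theorem~\ref{thm:pair} and $\omega_1\ge\omega_2$. For the upper bound, let $H=I-(1-\rho^2)K_0$, so that $0\preceq H\preceq\rho^2I$. Using $K_1=AK_0$, define
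\[
A(z)=(1-\rho^2)\sum_{j\ge1}z^jK_1H^{j-1}=zA(I-H)(I-zH)^{-1}.
\]
Then $A(1)=A$. For $|z|\le z_0$ with $1<z_0<\rho^{-2}$,
\[
\|A(z)\|\le\frac{\rho z_0(1-\rho^2)}{1-z_0\rho^2}.
\]
Fix $z_0>1$ so close to $1$ that this is at most $(\rho+\varrho)/2$.

By \eqref{eq:taylor}, the function $u^\top F(A(z))^\top F(A(z))u$ is holomorphic and bounded by $C$ on $|z|\le z_0$. Here the transpose involves no conjugation, and for columns we exchange the two factors. Its value at $1$ is $\Q(F)$. Its $j$th Taylor coefficient is an affine function of finitely many moments of order at most $j$. The weights do not depend on the pair and are bounded over $\mathcal F$. By Cauchy's estimate, the terms with $j>m$ sum to at most $Cz_0^{-m}$ at $z=1$. Hence any two pairs satisfy
\[
|g(A_0,u_0)-g(A_1,u_1)|\le C_m\Delta_m+Cz_0^{-m},
\]
and so $\omega_m\le Cz_0^{-m}$. \qed

\subsection{Consistency and localization (Corollary \ref{cor})}

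(a) The error $\mathcal R(n,T)$ is nonincreasing in $T$. If $\liminf(\log T/\log n)\ge1$, Theorem~\ref{thm:limit} gives $\limsup\mathcal R\le\omega_m$ for every $m$, and $\omega_m\to0$. Otherwise $T\le n^\alpha$ along a subsequence, for some $\alpha<1$. Apply Theorem~\ref{thm:dich}(b) with a fixed $m\ge2$ such that $1-1/(m+1)>\alpha$.

(b) Choose $m$ in the same way. Label the pairs of Theorem~\ref{thm:pair} so that
\[
\delta:=g(A_1,u_1)-g(A_0,u_0)>0.
\]
Split the channels into $k$ independent groups of size $\lfloor n/k\rfloor$, each containing one candidate. Any leftover channels carry white noise. Under hypothesis $j$, group $j$ has law $P_1$ and the other groups have law $P_0$, with each candidate in the role of $e_1$. The promise then holds with channel $j$ as the answer. By Theorem~\ref{thm:tv}, each hypothesis is within $o(1)$ in total variation of the law in which every group follows $P_0$. The success probabilities of any rule under the $k$ hypotheses therefore sum to at most $1+o(1)$. \qed

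\end{document}
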